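# THE LARGEST RISK REDUCTION ATTAINABLE BY MINIMAX ESTIMATORS FOR SPHERICALLY SYMMETRIC UNIMODAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Let $X$ be one observation on a known $p$-variate ($p\ge3$) spherically symmetric unimodal distribution with finite variance and unknown center $\theta$, and let the loss be $\|\delta-\theta\|^2$. Let $\Gamma$ be the most that a minimax estimator can save, at a single point, on the risk of $X$, and let $\mu=E_\theta\|X-\theta\|$. We prove that
$$\frac{(p+1)^2}{2p^2+4p+1}\,\mu^2\le\Gamma\le Cp^{1/4}\mu^2,$$
where $C$ is an absolute constant. An explicit estimator achieves the lower bound, whose constant is the best possible for every $p\ge3$. The order $p^{1/4}$ is also the best possible, and without unimodality $\Gamma/\mu^2$ is unbounded for each $p\ge3$. By comparison, the estimators of Brandwein and Strawderman save at most $4/E_\theta\|X-\theta\|^{-2}$, which can be an arbitrarily small fraction of $\mu^2$.

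*AMS subject classifications.* Primary 62C20; secondary 62H12.

*Key words and phrases.* Minimax estimation, spherically symmetric, unimodal, Stein effect, risk bounds.

## 1. Introduction

In three or more dimensions the best invariant estimator of a location parameter can usually be improved. This paper determines how large the improvement can be when the distribution is spherically symmetric unimodal (s.s.u.), that is, when it has a density which is a nonincreasing function of $\|x-\theta\|$.

Throughout, $p\ge3$ and $X=\theta+U$, where $U$ has a known spherically symmetric distribution $F$. We write $R=\|U\|$ and $\mu=ER$, and assume $ER^2<\infty$. The loss is $\|\delta-\theta\|^2$. The *saving* of an estimator $\delta(x)=x-h(x)$ with finite risk is
$$G(\delta,\theta)=ER^2-E_\theta\|\delta(X)-\theta\|^2=2E_\theta[U'h(X)]-E_\theta\|h(X)\|^2. \tag{1.1}$$
Since $X$ is minimax (Kiefer [16]), $\delta$ is minimax exactly when $G(\delta,\theta)\ge0$ for all $\theta$. In that case (1.1) and the Cauchy–Schwarz inequality give
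$$E_\theta\|h(X)\|^2\le2E_\theta[U'h(X)]\le4ER^2\qquad\text{for all }\theta. \tag{1.2}$$

**DEFINITION 1.1.** The *largest saving* is $\Gamma(F)=\sup\{G(\delta,0):\delta\text{ is minimax}\}$.

By translation, any other point could replace the origin.

Stein [18] showed that $\Gamma>0$ for the normal distribution, and Brown [11] did so for general location families under mild conditions. For the normal distribution, James and Stein [15] and Baranchik [1] found minimax estimators of the form
$$\bigl(1-a\,r(\|X\|^2)/\|X\|^2\bigr)X,\qquad 0\le r(\cdot)\le1. \tag{1.3}$$
Strawderman [19] and Berger [2] treated special nonnormal families.

In 1978, Brandwein and Strawderman [8] covered all s.s.u. distributions with $ER^{-2}<\infty$. Under monotonicity conditions on $r$, they proved that (1.3) is minimax for $0\le a\le2b_0/ER^{-2}$, where $b_0=p/(p+2)$ for $p\ge4$ and $b_0=.375$ for $p=3$. They also observed that the saving at the origin can be most of the risk when the distribution is uniform on a ball.

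Later work removed unimodality for $p\ge4$ (Brandwein [7]), treated $p=3$ further (Ralescu, Brandwein and Strawderman [17]), and enlarged the class of estimators or the range of the shrinkage constant [6, 9, 12, 20]. The survey [10] covers much of this, as well as Bayes minimax estimators for special families.

Enlarging the range of $a$ has a limit, however. When $r\equiv1$, the saving of (1.3) at the origin is $2a-a^2ER^{-2}$, so a range which is valid for $r\equiv1$ cannot extend past $2/ER^{-2}$. For s.s.u. distributions, (1.3) and its positive part save at most $2a$ at any point (Lemma 6.2.1). No such result can therefore produce a saving greater than $4/ER^{-2}$.

In the other direction, Hansen [13] found the lowest risk attainable within a class of minimax estimators of a normal mean. We know of no earlier bound, apart from the trivial $\Gamma\le ER^2$, which covers all minimax estimators and all s.s.u. distributions.

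Jensen's inequality gives $1/ER^{-2}\le\mu^2\le ER^2$, and both ratios can be arbitrarily large. We show that the middle quantity is the right one. Specifically, for every s.s.u. distribution,
$$c_p\mu^2\le\Gamma(F)\le(2400+54p^{1/4})\mu^2,\qquad c_p=\frac{(p+1)^2}{2p^2+4p+1}>\frac12. \tag{1.4}$$
The lower bound is achieved by
$$\delta^+(X)=\Bigl(1-\frac{\gamma(\|X\|)}{\|X\|}\Bigr)_+X,\qquad \gamma(r)=\frac{E[R^2-(R-r)_+^2]}{2r}. \tag{1.5}$$
In no dimension can any estimator guarantee a larger multiple of $\mu^2$ for all s.s.u. distributions.

As in [8, Lemma 3.1.1], an s.s.u. error can be written $U=SV$, where $V$ is uniform on the unit ball and $S>0$ is independent of $V$. With $W=\|V\|$,
$$EW=\frac p{p+1},\qquad EW^2=\frac p{p+2},\qquad c_p=\frac1{1+\kappa},\quad\text{where }\kappa=\frac{(EW)^2}{EW^2}. \tag{1.6}$$

Section 2 proves that (1.5) is minimax and bounds its saving. Section 3 shows that $c_p$ cannot be increased. Section 4 proves the upper bound, and shows by examples that both $p^{1/4}$ and unimodality are needed. Section 5 discusses consequences, and Section 6 is an appendix of supporting lemmas.

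## 2. A minimax estimator which saves at least $c_p\mu^2$

For $a\ge0$ let
$$k_a(r)=a-r/2\quad(0\le r\le a),\qquad k_a(r)=a^2/(2r)\quad(r>a).$$
As a function of $a$, $rk_a(r)$ is Huber's function [14]. We have $\gamma(r)=Ek_R(r)$, which also defines $\gamma(0)=\mu$. The reason for this choice of $k_a$ is the identity
$$a\,k_b(a)+b\,k_a(b)=ab. \tag{2.1}$$
Put $h_a(x)=k_a(\|x\|)x/\|x\|$, with $h_a(0)=0$.

### 2.1. *Inequalities for the uniform distribution on a sphere*

Let $\Omega$ be uniform on the unit sphere and let $t=\|\theta\|$. Define
$$I(a,b)=E[a\Omega'h_b(\theta+a\Omega)],\qquad J(a,b)=I(a,b)+I(b,a),$$
$$Q(a,b;c)=E[k_a(\|\theta+c\Omega\|)\,k_b(\|\theta+c\Omega\|)].$$

**THEOREM 2.1.1.** *Let $p\ge3$, $t>0$, $0\le a\le b$ and $c\ge0$. Put $u_c=\min(c,t)^2/(2t)$.*

(i) *If $t<a$, then $J(a,b)\ge ab-(a+b)t/3\ge Q(a,b;c)$.*

(ii) *If $t\ge a$, then $J(a,b)\ge\frac43k_a(t)k_b(t)$ and $Q(a,b;c)\le k_a(t)(k_b(t)+u_c/3)$.*

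PROOF. Everything vanishes when $a=0$, so let $a>0$. We treat $J$ first.

The field $h_b$ is bounded, and is continuously differentiable away from the origin. The divergence theorem, used as in [9], shows that $I(a,b)$ is $a^2/p$ times the average of $\operatorname{div}h_b$ over the ball $\|x-\theta\|\le a$. Similarly,
$$\psi_a=E\bigl[a\Omega'(\theta+a\Omega)/\|\theta+a\Omega\|\bigr]$$
is $(p-1)a^2/p$ times the average of $1/\|x\|$ over that ball. With $r=\|x\|$,
$$\operatorname{div}h_b=\frac{(p-1)b}r-\frac p2\quad(r\le b),\qquad \operatorname{div}h_b=\frac{(p-2)b^2}{2r^2}\quad(r\ge b).$$
This is a convex function of $1/r$. It lies above the extension of its linear piece and, if $t\ge b$, above the tangent to its quadratic piece at $1/t$. Hence, for any positive $a$ and $b$,
$$I(a,b)\ge b\psi_a-a^2/2, \tag{2.1.1}$$
$$I(a,b)\ge\frac{(p-2)b^2}{t}\Bigl(\frac{\psi_a}{p-1}-\frac{a^2}{2pt}\Bigr)\qquad\text{if }t\ge b. \tag{2.1.2}$$
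By Lemma 6.1.2, $\psi_a\ge a-t/3$ for $t\le a$, and $\psi_a\ge2a^2/(3t)$ for $t\ge a$.

Since $2rk_a(r)/a^2=1-(1-r/a)_+^2$ is nonincreasing in $a$, we have $k_a\ge(a^2/b^2)k_b$ for $a\le b$. If $t\le b$, then $\Omega'(\theta+b\Omega)\ge0$. Therefore (2.1.1) gives
$$I(b,a)\ge\frac{a^2}{b^2}I(b,b)\ge a^2\Bigl(\frac12-\frac t{3b}\Bigr)\qquad\text{if }a\le b\text{ and }t\le b. \tag{2.1.3}$$

CASE 1. $t<a$. By (2.1.1) and (2.1.3),
$$J(a,b)\ge ab-\frac{bt}3-\frac{a^2t}{3b}\ge ab-\frac{(a+b)t}3.$$

CASE 2. $a\le t\le b$. The same two inequalities give
$$J(a,b)\ge\frac{2a^2b}{3t}-\frac{a^2}3=\frac43k_a(t)k_b(t).$$

CASE 3. $t\ge b$. By (2.1.2), each of $I(a,b)$ and $I(b,a)$ is at least
$$\frac{(p-2)(p+3)}{6p(p-1)}\,\frac{a^2b^2}{t^2}\ge\frac{a^2b^2}{6t^2}=\frac23k_a(t)k_b(t).$$

We now bound $Q$. For (ii), note that $k_a(r)\le a^2/(2r)=k_a(t)\,t/r$ for all $r>0$, and apply Lemma 6.1.3(ii).

For (i), write $\phi=k_1$, so that $k_a(r)=a\phi(r/a)$. We claim that
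$$\phi(x)\phi(y)\le\phi(x+y/2)\qquad\text{for }0\le y\le x.$$
If $x\le1$, the left side is at most $1-x/2-y/4$, and $\phi(z)\ge1-z/2$ for all $z$. If $x\ge1$, the claim follows from $\phi(y)\le1/(1+y/2)\le x/(x+y/2)$.

Thus $k_a(r)k_b(r)\le ab\,\phi(\beta r)$, where $\beta=1/a+1/(2b)$. Since $\phi(\beta r)=\beta k_{1/\beta}(r)$, Lemma 6.1.3(i) gives $Q\le ab\,\phi(\beta t)$. Now $\beta t\le3/2$, and convexity gives $\phi(z)\le1-4z/9$ on $[0,3/2]$. Hence
$$Q(a,b;c)\le ab-(4b+2a)t/9\le ab-(a+b)t/3.\qquad\square$$

### 2.2. *Minimax estimators for a spherically symmetric distribution*

Let $h(x)=Eh_R(x)=\gamma(\|x\|)x/\|x\|$, and let $\delta_\nu(x)=x-\nu h(x)$.

**THEOREM 2.2.1.** *If $p\ge3$, $F$ is spherically symmetric with $ER^2<\infty$, and $0\le\nu\le1$, then*
$$G(\delta_\nu,\theta)\ge\nu(1-\nu)\,\gamma(\|\theta\|)^2\qquad\text{for all }\theta.$$
*In particular, $\delta_\nu$ is minimax.*

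PROOF. Let $R_1,R_2,R_3$ be independent copies of $R$. Then
$$2E_\theta[U'h(X)]=EJ(R_1,R_2),\qquad E_\theta\|h(X)\|^2\le EQ(R_1,R_2;R_3).$$
By (1.1), it suffices to show that $EJ\ge EQ$ and $EJ\ge\gamma(t)^2$. When $t=0$, (2.1) gives $J(a,b)=ab\ge Q(a,b;c)$, and both inequalities follow.

Let $t>0$. Theorem 2.1.1 with $c=0$ gives $J(a,b)\ge k_a(t)k_b(t)$, so $EJ\ge\gamma(t)^2$.

Next, $k_b(t)\ge u_b$, with equality for $b\le t$. For $a\le b$, Theorem 2.1.1 therefore gives
$$3[J(a,b)-Q(a,b;c)]\ge1_{\{a\le t\}}\,u_a(u_b-u_c).$$
Take three radii $a\le b\le c$, and add these inequalities over the three choices of the last argument of $Q$. The right sides sum to
$$1_{\{a\le t\}}\bigl[u_a(u_b-u_c)+u_a(u_c-u_b)\bigr]+1_{\{b\le t\}}\,u_b(u_c-u_a)\ge0.$$
Since $R_1,R_2,R_3$ are exchangeable, $EJ\ge EQ$. □

### 2.3. *The saving for a unimodal distribution*

**THEOREM 2.3.1.** *If $p\ge3$ and $F$ is s.s.u. with $ER^2<\infty$, then $\delta^+$, given by (1.5), is minimax and $G(\delta^+,0)\ge c_p\mu^2$.*

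PROOF. Minimaxity follows from Baranchik's positive part argument [1]. With $\omega(r)=(\gamma(r)/r-1)_+$,
$$\|\delta_1(x)-\theta\|^2-\|\delta^+(x)-\theta\|^2\ge2\omega(\|x\|)\,\theta'x.$$
The right side has nonnegative expectation by Lemma 6.2.1, and $\delta_1$ is minimax by Theorem 2.2.1.

The function $\gamma$ is continuous and nonincreasing, so there is a unique $\lambda>0$ with $\gamma(\lambda)=\lambda$. Since $\gamma(r)\ge\mu-r/2$, we have $\lambda\ge2\mu/3$. Put
$$Y=\min(R,\lambda),\qquad v=EY^2,\qquad m=E(R-\lambda)_+,\qquad\pi=P(R>\lambda).$$
Then $EY+m=\mu$, and the equation $\gamma(\lambda)=\lambda$ reads
$$v+2\lambda m=2\lambda^2. \tag{2.3.1}$$
The saving at the origin is
$$G(\delta^+,0)=E[R^2;R\le\lambda]+E[2R\gamma(R)-\gamma(R)^2;R>\lambda].$$
The first term equals $v-\lambda^2\pi$. In the second, $\gamma(R)\le\lambda$. Write
$$E[2R\gamma(R);R>\lambda]=E[2R_1k_{R_2}(R_1);R_1>\lambda].$$
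The part where $R_2\le\lambda$ equals $\pi(v-\lambda^2\pi)$. By symmetry and (2.1), the part where $R_2>\lambda$ equals $(m+\lambda\pi)^2$. Using (2.3.1), we obtain
$$G(\delta^+,0)\ge(1+\pi)(v-\lambda^2\pi)+(m+\lambda\pi)^2-\lambda^2\pi=v+m^2. \tag{2.3.2}$$

Let $\alpha=c_p\mu$. Since $c_p\le c_3=16/31$, we have $\alpha\le24\lambda/31<\lambda(p+1)/(p+2)$. Lemma 6.2.2, applied conditionally on $S$, gives $v\ge2\alpha EY-\kappa\alpha^2$. Also $m^2\ge2\alpha m-\alpha^2$. By (2.3.2) and (1.6),
$$G(\delta^+,0)\ge2\alpha\mu-(1+\kappa)\alpha^2=c_p\mu^2.\qquad\square$$

## 3. The constant $c_p$ is the best possible

We contaminate the uniform distribution on the unit ball with $n$ rare components on widely separated scales, each of which contributes the same amount to $\mu$. Here and in Section 4 we use the classical device of averaging the risk inequality over a prior (Blyth [5]).

**THEOREM 3.1.** *For every $p\ge3$, the infimum of $\Gamma(F)/\mu^2$ over s.s.u. distributions with $ER^2<\infty$ equals $c_p$.*

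PROOF. Theorem 2.3.1 shows that the infimum is at least $c_p$.

Fix $n\ge1$, and put $b=EW^2/EW$ and $\beta=b/n$. For large $M$, let $F_M$ be the distribution of $SV$, where
$$P(S=M^{2i})=\varepsilon_i\quad(0\le i\le n),\qquad \varepsilon_i=\frac{\beta}{M^{2i}EW}\quad(i\ge1),$$
and $\varepsilon_0$ is the remaining probability. As $M\to\infty$, $\mu\to EW+b$.

Choose a minimax estimator $x-h(x)$ for $F_M$ whose saving at $0$ is at least $\Gamma(F_M)-1/M$. In the notation of Lemma 6.2.3, put $\ell_j=M^{2j-1}$ and $N_j=N(\ell_j)$ for $1\le j\le n$. By part (i) of that lemma, the $N_j$ remain bounded as $M\to\infty$. By part (iii),
$$E\bigl[R\,\|h(y+U)\|;\,S=M^{2i}\bigr]\le\beta N_i+o(1)\qquad(1\le i\le n), \tag{3.1}$$
uniformly in $y$. Averaging over $y$ shows that (3.1) also holds with $h^{\ell_j}$ in place of $h$.

For $0\le i<j$, we use $EV=0$ and part (ii) of the lemma:
$$E\bigl[U'h^{\ell_j}(y+U);\,S=M^{2i}\bigr]=E\bigl[U'(h^{\ell_j}(y+U)-h^{\ell_j}(y));\,S=M^{2i}\bigr]\le\frac{\varepsilon_iM^{4i}N_j}{\ell_j}=O(1/M).$$
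Substituting both bounds in part (i) gives
$$N_j^2\le2\beta\sum_{i=j}^nN_i+o(1). \tag{3.2}$$
At the origin, the event $S=1$ contributes at most $EW^2$ to the saving. Hence (3.1) gives
$$\Gamma(F_M)\le EW^2+2\beta\sum_{i=1}^nN_i+o(1). \tag{3.3}$$

Let $M\to\infty$ along a sequence on which every $N_j$ converges. Let $T_j$ be the limit of $2\beta\sum_{i\ge j}N_i$, with $T_{n+1}=0$. By (3.2), $T_j\le T_{j+1}+2\beta T_j^{1/2}$, and so
$$T_j^{1/2}\le\beta+(\beta^2+T_{j+1})^{1/2}.$$
Thus $T_1\le\beta^2y_n^2$, where $y_0=0$ and $y_{i+1}=1+(1+y_i^2)^{1/2}$. By (3.3),
$$\inf_F\frac{\Gamma(F)}{\mu^2}\le\frac{EW^2+b^2(y_n/n)^2}{(EW+b)^2}.$$
Since $y_i\to\infty$, the increments $y_{i+1}-y_i$ tend to 1, and so $y_n/n\to1$. As $EW^2=b\,EW$, the right side tends to $b/(EW+b)=1/(1+\kappa)=c_p$. □

## 4. An upper bound for all minimax estimators

### 4.1. *The bound*

**THEOREM 4.1.1.** *If $p\ge3$ and $F$ is s.s.u. with $ER^2<\infty$, then*
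$$\Gamma(F)\le(2400+54p^{1/4})\mu^2.$$

PROOF. By scaling, take $\mu=1$. Let $\delta(x)=x-h(x)$ be minimax. By Lemma 6.2.3(i), $h$ is locally square integrable, so we may average $O'\delta(Ox)$ over orthogonal matrices $O$. By Jensen's inequality this preserves minimaxity and does not decrease $G(\delta,0)$. We may therefore assume that $\|h(x)\|$ depends only on $s=\|x\|^2$.

Let $q(s)=\|h(x)\|$ for $s\ge225$, and $q(s)=0$ for $s<225$. Writing $q$ for $q(\|X\|^2)$, we have
$$R^2-\|\delta(X)-\theta\|^2\le R^21_{\{\|X\|<15\}}+2Rq-q^2. \tag{4.1.1}$$
Given $S$, the first term on the right has expectation at most $S^2\min(1,(15/S)^p)\le225$. Minimaxity therefore implies
$$E_\theta q^2\le225+2E_\theta[Rq]\qquad\text{for all }\theta. \tag{4.1.2}$$
Define
$$w(s)=1+(s/p)^{1/2},\qquad K^2=\sup_{\sigma\ge225}\frac1{w(\sigma)}\int_\sigma^{\sigma+w(\sigma)}q(s)^2\,ds.$$
Covering an interval by consecutive intervals of the form $[\sigma,\sigma+w(\sigma)]$ gives
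$$\int_\alpha^\beta q(s)^2\,ds\le K^2\bigl(\beta-\alpha+w(\beta)\bigr)\qquad(\alpha<\beta,\ \beta\ge0). \tag{4.1.3}$$
The first two steps below show that $K$ is bounded by an absolute constant.

Fix $\sigma\ge225$, and write $w=w(\sigma)$ and $\ell=24w$. Note that $12w\le.6\sigma$. Let $\theta=(\tau^{1/2},0,\dots,0)'$, where $\tau$ is independent of $U$ and uniform on
$$[t_0^2,t_1^2]=[\sigma-12w,\ \sigma+12w].$$
Then $2\le t_0\le t_1\le2t_0$ and $t_1^2\le1.6\sigma$. Let $\bar E$ denote expectation over both $\tau$ and $U$. With $\xi=U_1/R$, which is independent of $R$,
$$\|X\|^2=s(\tau)=\tau+R^2+2\tau^{1/2}R\xi.$$

STEP 1. By the Markov and Chebyshev inequalities, the event $\{R\le2,\ |\xi|\le2p^{-1/2}\}$ has probability at least $3/8$. On this event $0\le s'(\tau)\le2$, and
$$s(t_0^2)\le\sigma-12w+4+8(\sigma/p)^{1/2}\le\sigma,$$
$$s(t_1^2)\ge\sigma+12w-8(1.6\sigma/p)^{1/2}\ge\sigma+w.$$
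Hence, on this event, $\int_\sigma^{\sigma+w}q^2\,ds\le2\int_{t_0^2}^{t_1^2}q(s(\tau))^2\,d\tau$. Taking expectations,
$$\frac1w\int_\sigma^{\sigma+w}q^2\,ds\le128\,\bar Eq^2. \tag{4.1.4}$$
In particular, $K<\infty$ by (1.2).

STEP 2. Write $\xi=\eta T$ as in Lemma 6.1.1, condition on $R$ and $\eta$, and put $z=2t_1R\eta$. If $\tau$ is also given, $\|X\|^2$ is uniform on an interval centered at $\tau+R^2$ whose length is between $z$ and $2z$. After averaging over $\tau$, its density is therefore at most
$$z^{-1}\min(1,2z/\ell)\le4/(\ell+2z).$$
This density vanishes outside an interval of length $\ell+2z$ whose right endpoint is at most $(t_1+R)^2$. Also $w((t_1+R)^2)\le\ell+Rp^{-1/2}$. By (4.1.3),
$$\bar E[q^2\mid R,\eta]\le4K^2\Bigl(1+\frac{\ell+Rp^{-1/2}}{\ell+2z}\Bigr)\le4K^2\Bigl(2+\frac1{4t_1\eta p^{1/2}}\Bigr).$$
Since $E\eta^{-1}\le p^{1/2}$, we get $\bar E[q^2\mid R]\le9K^2$, and so $\bar E[Rq]\le3K$.

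Combine this with (4.1.2) and (4.1.4), and take the supremum over $\sigma$. The result is $K^2\le128(225+6K)$, whence $K\le810$.

STEP 3. Now let $\theta=0$. Given $S$, $\|X\|^2=S^2W^2$ has a nondecreasing density on $[0,S^2]$ with maximum $p/(2S^2)$. Apply (4.1.3) to each upper level set of this density, and integrate over the levels. This gives
$$E_0[q^2\mid S]\le K^2\Bigl(1+\frac{p\,w(S^2)}{2S^2}\Bigr)\le K^2\Bigl(1+\frac{p^{1/2}}S\Bigr)^2.$$
By (4.1.1), the conditional saving given $S$ is at most $225+2KS+2Kp^{1/2}$. It is also at most $S^2$. Hence it is at most
$$225+2KS+\min(S^2,2Kp^{1/2})\le225+2KS+(2K)^{1/2}p^{1/4}S.$$
Since $ES=(p+1)/p\le4/3$, we conclude that $G(\delta,0)\le2385+54p^{1/4}$. □

### 2.2. *The roles of the dimension and of unimodality*

**THEOREM 4.2.1.** (i) *There is an absolute constant $c>0$ such that, for every $p\ge3$, some s.s.u. distribution with bounded support has $\Gamma(F)\ge cp^{1/4}\mu^2$.*

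(ii) *For every $p\ge3$, $\Gamma(F)/\mu^2$ is unbounded over spherically symmetric distributions with bounded density and bounded support.*

PROOF. Both examples have a parameter $M\ge2$, and satisfy $R\le M$ and $ER^2\ge M/2$. Thus $\gamma(2M)=ER^2/(4M)\ge1/8$. By Theorem 2.2.1, $\delta_{1/2}$ is minimax and
$$G(\delta_{1/2},\theta)\ge1/256\qquad\text{for }t=\|\theta\|\le2M. \tag{4.2.1}$$
For a thin shell $A\subset\{\|x\|\le M\}$, let $\delta_A(x)$ equal $0$ on $A$ and $x$ elsewhere. Then
$$G(\delta_A,\theta)=E_\theta[R^2-t^2;X\in A],$$
which vanishes for $t>2M$. We take a convex combination of $\delta_{1/2}$ and $\delta_A$, using the concavity of $G$ in $\delta$.

(i) Theorem 2.3.1 covers $p<16$. For $p\ge16$, let $M=p^{1/4}$. With probability $1/M$ let $S=M$, and otherwise let $S$ be uniform on $[1,2]$. Then $\mu\le3$. Take
$$A=\{x:M^2-M^{-2}\le\|x\|^2\le M^2\},$$
and let $\theta=(t,0,\dots,0)'$ with $t\le2M$.

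Consider first the component in which $S$ is uniform. If $W^2\ge1/2$ and $t|V_1|\le1/4$, then $\|X\|^2=t^2+2tSV_1+S^2W^2$ has derivative at least $1/2$ in $S$. For this component, therefore,
$$P_\theta(X\in A)\le2M^{-2}+2^{-p/2}+16t^2/p\le67M^{-2}.$$
For the component $S=M$, the event $X\in A$ places $X$ in two balls of radius $M$ whose centers are $t$ apart. Their intersection lies in a ball of radius $(M^2-t^2/4)^{1/2}$. For this component, then,
$$t^2P_\theta(X\in A)\le t^2e^{-pt^2/(8M^2)}\le8M^2/(ep)\le1.$$
Together these bounds give $G(\delta_A,\theta)\ge-269$.

By (4.2.1), $(1-\varepsilon)\delta_{1/2}+\varepsilon\delta_A$ is minimax for $\varepsilon=10^{-5}$. Since $M^2-M^{-2}=M^2(1-1/p)$, its saving at the origin is at least
$$\varepsilon G(\delta_A,0)\ge\varepsilon M(1-1/p)\bigl(1-(1-1/p)^{p/2}\bigr)\ge\varepsilon M/3.$$
Hence $\Gamma(F)\ge\varepsilon p^{1/4}\mu^2/27$.

(ii) Fix $M\ge2$, and let $A=\{M-\zeta\le\|x\|\le M\}$ with $0<\zeta\le1/2$. With probability $1/M$ let $U$ be uniform on $A$, and otherwise let it be uniform on the unit ball. Then $\mu\le2$.

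The unit ball component contributes at least $-4M^2\operatorname{vol}(A)/\operatorname{vol}\{\|x\|\le1\}$ to $G(\delta_A,\theta)$. The shell component makes a nonnegative contribution when $t\le1$. When $t>1$, Lemma 6.1.1 shows that, given $R\ge1$, the density of $\|X\|^2$ is at most $p^{1/2}/4$. So the shell component then puts probability at most $M\zeta p^{1/2}/2$ on $A$.

It follows that $\inf_\theta G(\delta_A,\theta)\to0$ as $\zeta\to0$. By (4.2.1), $(\delta_{1/2}+\delta_A)/2$ is minimax for small $\zeta$. Its saving at the origin is at least $(M-\zeta)^2/(2M)\ge M/4$. Thus $\Gamma(F)/\mu^2\ge M/16$, and $M$ is arbitrary. □

## 5. Remarks and conclusions

Contamination shows how different $1/ER^{-2}$ and $\mu^2$ can be. Suppose $F=(1-\varepsilon)N(0,I)+\varepsilon N(0,\sigma^2I)$. The estimators (1.3) with $a\le2/ER^{-2}$, and their positive parts, save at most $4(p-2)/(1-\varepsilon)$, whatever $\sigma$ may be. Since $(E\chi_p)^2\ge p-1$, the estimator $\delta^+$ saves at least $(p-1)(1-\varepsilon+\varepsilon\sigma)^2/2$ at the origin. For $p=5$, $\varepsilon=.1$ and $\sigma=100$, the first amount is less than 14 and the second exceeds 237. We do not claim that $\delta^+$ dominates the earlier estimators, which may be preferable when $R$ is nearly constant.

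The bounds (1.4) also settle when a substantial proportional improvement, such as that observed in [8] for the ball, is possible. For fixed $p\ge3$ and any family of s.s.u. distributions with finite variances, $\Gamma/ER^2$ is bounded away from zero if and only if $(ER)^2/ER^2$ is. We have not tried to optimize the numerical constants in Section 4.

For the loss $(\delta-\theta)'D(\delta-\theta)$, with $D$ positive definite and smallest eigenvalue $d$, a familiar device (see Berger [3]) applies. If $\delta^+(x)=x-h(x)$, then $X-dD^{-1}h(X)$ has saving
$$2dE_\theta[U'h]-d^2E_\theta[h'D^{-1}h]\ge d\,G(\delta^+,\theta).$$
For s.s.u. distributions this estimator is therefore minimax and saves at least $dc_p\mu^2$ at the origin. No condition on the trace of $D$ is needed. See Berger [4] for general background on such losses.

Finally, consider $n$ independent observations on an s.s.u. distribution with finite variance. The question of whether Pitman's estimator $T_n$ is unimodal was raised in [8]. Its error is in any case spherically symmetric, and Theorem 2.2.1 does not require unimodality. For every $p\ge3$, applying $\delta_{1/2}$ to $T_n$, with $\gamma$ computed from the distribution of $T_n-\theta$, gives an estimator which dominates $T_n$ and saves at least $(E_0\|T_n\|)^2/4$ at the origin.

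## 6. Appendix

### 6.1. *Averages over spheres*

In this subsection $p\ge3$, $\Omega$ is uniform on the unit sphere, and $t=\|\theta\|>0$.

**LEMMA 6.1.1.** *The density of $\xi=\Omega_1$ is at most $p^{1/2}/2$. Moreover, $\xi$ is distributed as $\eta T$, where $T$ is uniform on $[-1,1]$, $\eta\in(0,1]$ is independent of $T$, and $E\eta^{-1}\le p^{1/2}$.*

PROOF. The density $f$ is proportional to $(1-x^2)^{(p-3)/2}$ on $[-1,1]$. It is symmetric and unimodal, so it is a mixture of symmetric uniform densities, and $E\eta^{-1}=2f(0)$. By log-convexity of the gamma function,
$$f(0)=1/B\bigl(\tfrac12,\tfrac{p-1}2\bigr)\le((p-1)/(2\pi))^{1/2}\le p^{1/2}/2.\qquad\square$$

**LEMMA 6.1.2.** *The quantity $\psi_a$ of Section 2.1 satisfies $\psi_a\ge a-t/3$ for $t\le a$, and $\psi_a\ge2a^2/(3t)$ for $t\ge a>0$.*

PROOF. With $\rho=\|\theta+a\Omega\|$, we have $\psi_a=\frac12E[\rho+(a^2-t^2)/\rho]$. We may write $\rho^2=a^2+t^2+2at\eta T$. Given $\eta$, define $L\ge l>0$ by $L^2+l^2=a^2+t^2$ and $Ll=at\eta$. Then $\max(a,t)\le L\le a+t$, and $\rho$ has density $\rho/(2Ll)$ on $[L-l,L+l]$. Hence
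$$E[\rho\mid\eta]=L+\frac{l^2}{3L},\qquad E[\rho^{-1}\mid\eta]=\frac1L,\qquad \psi_a=E\,\frac{L^2+2a^2-t^2}{3L}.$$
If $t\ge a$, then
$$\frac{L^2+2a^2-t^2}{3L}-\frac{2a^2}{3t}=\frac{(L-t)(t(L+t)-2a^2)}{3Lt}\ge0.$$
If $t\le a$, write $L=a+v$ with $0\le v\le t$. Then
$$L^2+2a^2-t^2-(3a-t)L=v^2+(t-v)(a-t)\ge0.\qquad\square$$

**LEMMA 6.1.3.** *Let $b>0$, $c\ge0$ and $\rho=\|\theta+c\Omega\|$. Then*

(i) $Ek_b(\rho)\le k_b(t)$;

(ii) $t\,E[k_b(\rho)/\rho]\le k_b(t)+\min(c,t)^2/(6t)$.

PROOF. We may assume $c>0$. Note that
$$k_b(r)=\min_{0\le z\le b}\bigl(b-z+z^2/(2r)\bigr).$$
Superharmonicity gives $E\rho^{-1}\le t^{-1}$ for $p\ge3$, and $E\rho^{-2}\le t^{-2}$ for $p\ge4$. Taking $z=\min(b,t)$ proves (i), and also proves (ii) for $p\ge4$.

For $p=3$, the left side of (ii) is $(2c)^{-1}\int_{|t-c|}^{t+c}k_b(s)\,ds$. This is nonincreasing in $c$ for $c\ge t$, so we may assume $c\le t$. Since $k_b'(s)=-\frac12\min(1,b^2/s^2)$, for $0<s_1<s_2$ we have
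$$0\le k_b'(s_2)-k_b'(s_1)\le\tfrac12(1-s_1^2/s_2^2)\le(s_2-s_1)/s_2.$$
Thus $|k_b'(s)-k_b'(t)|\le|s-t|/t$ for all $s>0$, and so
$$k_b(s)\le k_b(t)+k_b'(t)(s-t)+(s-t)^2/(2t).$$
Averaging over $[t-c,t+c]$ gives (ii). □

### 6.2. *Auxiliary lemmas*

**LEMMA 6.2.1.** *Let $F$ be s.s.u., and let $\omega\ge0$ satisfy $E_\theta[\omega(\|X\|)\|X\|]<\infty$. Then $E_\theta[\omega(\|X\|)\theta'X]\ge0$. Consequently, for $a\ge0$, the estimator (1.3) and its positive part save at most $2a$ at every $\theta$.*

PROOF. If $\theta'x\ge0$, the density of $X$ at $x$ is at least its density at $-x$. Pairing these two points proves the first statement.

The estimators in question have $h(x)=\omega(\|x\|)x$ with $0\le\omega(r)r^2\le a$. Wherever their risk is finite, (1.1) gives $G\le2E_\theta[\omega(\|X\|)(\|X\|^2-\theta'X)]\le2a$. □

**LEMMA 6.2.2.** *If $0<\alpha\le\lambda(p+1)/(p+2)$, then for every $s>0$,*
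$$g(s)=E\bigl[\min(sW,\lambda)^2-2\alpha\min(sW,\lambda)\bigr]\ge-\kappa\alpha^2.$$

PROOF. For $s\le\lambda$, $g(s)=s^2EW^2-2\alpha sEW\ge-\kappa\alpha^2$.

For $s>\lambda$, the conditional distribution of $sW$ given $sW\le\lambda$ is that of $\lambda W$. So $g(s)$ is a convex combination of $g(\lambda)$ and $\lambda^2-2\alpha\lambda$. Finally,
$$\lambda^2-2\alpha\lambda-g(\lambda)=2\lambda\Bigl(\frac\lambda{p+2}-\frac\alpha{p+1}\Bigr)\ge0.\qquad\square$$

**LEMMA 6.2.3.** *Let $x-h(x)$ be minimax. Let $Z$ be independent of $U$, with density proportional to $e^{-\|z\|}$. For $\ell>0$ put*
$$N(\ell)^2=\sup_yE\|h(y+\ell Z)\|^2,\qquad h^\ell(y)=Eh(y+\ell Z).$$
*Then the following hold.*

(i) *$N(\ell)\le2\mu e^{\mu/\ell}$ and $N(\ell)^2\le2e^{\mu/\ell}\sup_yE[U'h^\ell(y+U)]$.*

(ii) *$h^\ell$ is Lipschitz with constant $N(\ell)/\ell$.*

(iii) *$\sup_yE[W\|h(y+M\ell V)\|]\le(EW+o(1))N(\ell)$ as $M\to\infty$, where the $o(1)$ term depends only on $M$ and $p$.*

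PROOF. (i) Let $f_\ell$ be the density of $\ell Z$. The density of $\ell Z+U$ satisfies
$$Ef_\ell(x-U)\ge f_\ell(x)Ee^{-R/\ell}\ge e^{-\mu/\ell}f_\ell(x).$$
Averaging (1.2) over $\theta=y+\ell Z$ shows first that $N(\ell)<\infty$, and then that
$$E\|h(y+\ell Z)\|^2\le e^{\mu/\ell}E\|h(y+\ell Z+U)\|^2\le2e^{\mu/\ell}E[U'h^\ell(y+U)].$$
The last expectation is at most $\mu N(\ell)$, because $\|h^\ell\|\le N(\ell)$. Both inequalities follow.

(ii) This follows from $\|\nabla f_\ell\|\le f_\ell/\ell$ a.e. and $\int\|h(x)\|f_\ell(x-y)\,dx\le N(\ell)$.

(iii) Put $\varepsilon=M^{-1/2}$, let $v_p$ be the volume of the unit ball, and define
$$\chi(v)=(\|v\|+\varepsilon)1_{\{\|v\|\le1+\varepsilon\}}/v_p.$$
If $\|z\|\le M^{1/2}$, then $\|v\|1_{\{\|v\|\le1\}}/v_p\le\chi(v-z/M)$ for all $v$. Therefore
$$P(\|Z\|\le M^{1/2})\,E[W\|h(y+M\ell V)\|]\le\int\chi(v)\,E\|h(y+M\ell v+\ell Z)\|\,dv\le N(\ell)\int\chi(v)\,dv.$$
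As $M\to\infty$, the probability tends to 1 and $\int\chi\to EW$. □

## REFERENCES

[1] BARANCHIK, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report No. 51, Stanford Univ.

[2] BERGER, J. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* **3** 1318–1328.

[3] BERGER, J. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* **4** 223–226.

[4] BERGER, J. (1985). *Statistical Decision Theory and Bayesian Analysis*, 2nd ed. Springer, New York.

[5] BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

[6] BOCK, M. E. (1985). Minimax estimators that shift towards a hypersphere for location vectors of spherically symmetric distributions. *J. Multivariate Anal.* **17** 127–147.

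[7] BRANDWEIN, A. C. (1979). Minimax estimation of the mean of spherically symmetric distributions under general quadratic loss. *J. Multivariate Anal.* **9** 579–588.

[8] BRANDWEIN, A. C. and STRAWDERMAN, W. E. (1978). Minimax estimation of location parameters for spherically symmetric unimodal distributions under quadratic loss. *Ann. Statist.* **6** 377–416.

[9] BRANDWEIN, A. C. and STRAWDERMAN, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* **19** 1639–1650.

[10] BRANDWEIN, A. C. and STRAWDERMAN, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* **27** 11–23.

[11] BROWN, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

[12] FOURDRINIER, D. and STRAWDERMAN, W. E. (2008). A unified and generalized set of shrinkage bounds on minimax Stein estimates. *J. Multivariate Anal.* **99** 2221–2233.

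[13] HANSEN, B. E. (2015). Shrinkage efficiency bounds. *Econometric Theory* **31** 860–879.

[14] HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[15] JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–379.

[16] KIEFER, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28** 573–601.

[17] RALESCU, S., BRANDWEIN, A. C. and STRAWDERMAN, W. E. (1992). Stein estimation for non-normal spherically symmetric location families in three dimensions. *J. Multivariate Anal.* **42** 35–50.

[18] STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 197–206.

[19] STRAWDERMAN, W. E. (1974). Minimax estimation of location parameters for certain spherically symmetric distributions. *J. Multivariate Anal.* **4** 255–264.

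[20] XU, J.-L. and IZMIRLIAN, G. (2006). Estimation of location parameters for spherically symmetric distributions. *J. Multivariate Anal.* **97** 514–525.
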